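# A Counting Proof of the Fryer–Jackson Categorization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fryer and Jackson study a decision maker who sorts objects with binary attributes into categories, so as to minimize their total city-block distance from the category means. Their main theorem identifies the two groups that are cheapest to combine. This paper proves it, in its full generality, by a single count of pairs. The proof uses no lemmas, evaluates no group's variation, and expands no squares. Short proofs of their other formal results follow. Two of those results need a nondegeneracy condition: at least as many types present as categories in one case, and at least two attributes in the other.

> "Two magnitudes, whether commensurable or incommensurable, balance at distances reciprocally proportional to the magnitudes." Archimedes, in Heath (1897)

## 1 Introduction

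Anyone who has more kinds of experience than places to store them must store some together. Fryer and Jackson (2004, 2008) turn this observation into a theory of biased decision making. Their main theorem ranks the possible mergers of two groups by the variation that each adds. Small groups are cheap to merge, other things equal, and this is why a minority can end up coarsely sorted.¹

The idea of the present proof is as follows. When two groups are combined, their means move toward each other in steps of a common length, each mean taking one step for every member of the other group. A binary attribute sits at an end of the unit interval, so each step changes an object's distance from its mean by exactly the length of the step. It remains only to count the steps that hurt and the steps that help.

The contribution has two parts. The first is this proof. The second is a short derivation of the remaining results from the theorem, including the corollary on minorities, whose proof in the 2004 text appeals to an undefined "balanced splitting."

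The formula itself has a long history. For binary attributes, city-block variation about the mean is twice the sum of squared errors, so the theorem is a form of the merging criterion of Ward (1963); see Murtagh and Legendre (2011). For one attribute, the variation is also the weighted Gini impurity of Breiman et al. (1984), whose link with squared error is treated by Laber and Murtinho (2018). The simplest earlier derivations that I know use Huygens' decomposition of a sum of squares (Großwendt, Röglin and Schmidt, 2019, Lemmas 2 and 4) or expand the squares directly (Kalczynski, Brimberg and Drezner, 2020, Theorem 3). To reach the theorem by these routes, one must first express variation as a quadratic and then manipulate that quadratic. The proof here omits both steps, and I have not seen it elsewhere. Section 6 compares the arguments in detail.

A small example contains the whole argument, so I begin with it.

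¹ Numbering and comments refer to the revision of November 12, 2004.

## 2 An Example

**Example 1** *Pooling Two Sets of Applicants*

An employer remembers four applicants from one school, three of them skilled, and six from another, two of them skilled. Code skill as 1 and its absence as 0. The means are 3/4 and 1/3, and the pooled mean is 1/2. Measured in steps of 1/24, pooling lowers the first mean by six steps and raises the second by four.

Each applicant's mean thus takes one step for every applicant of the other school. We can therefore charge to each of the 24 cross-school pairs one downward step, felt by its first member, and one upward step, felt by its second.

| Skills (first school, second school) | Pairs | Changes in the two distances |
|---|---|---|
| (1,1) or (0,0) | 10 | cancel |
| (1,0) | 12 | both grow by 1/24 |
| (0,1) | 2 | both shrink by 1/24 |

Total distance from the means rises by $2(12-2)/24=5/6$. As a check, it goes from $3/2+8/3$ to $5$.

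## 3 The Model

**Objects and Attributes**

Each object $o$ in a finite set has a *type* $\theta(o)\in\{0,1\}^m$. A *group* is a nonempty set of objects. It is *homogeneous* if its members share one type, and *heterogeneous* otherwise. A group $O_i$ has $n_i$ members, of which $n_k^{i+}$ have value 1 on attribute $k$ and $n_k^{i-}$ have value 0.

**Variation**

Write $\bar\theta(G)$ for the mean of the types of the objects in a group $G$. The group's city-block variation is

$$
Var(G)=\sum_{o\in G}\sum_{k=1}^m\bigl|\theta_k(o)-\bar\theta_k(G)\bigr|.
$$

Binary attributes and this measure of variation are assumed throughout, as they are in Fryer and Jackson's proofs.

**Categorizations**

Given $n<2^m$, a *categorization* partitions the objects into at most $n$ groups, called categories. It is *optimal* if it minimizes the sum of their variations.

## 4 The Categorization Theorem

The statements appear in their original order. The theorem is proved first, from the definitions alone, and the others are deduced from it.

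**Lemma 1** *If at least $n$ types are present, no optimal categorization separates two objects of the same type.*

The hypothesis is not written in the original lemma, but some such condition is needed. If the population consists of two identical objects and there are two categories, separating them is optimal.

For homogeneous groups $O_i$ and $O_j$, let $h_{ij}$ count the attributes on which their types differ.

**Proposition 1** *For disjoint homogeneous groups $O_1,\dots,O_4$, the inequality $Var(O_3\cup O_4)>Var(O_1\cup O_2)$ is equivalent to*

$$
h_{34}\Bigl(\frac1{n_1}+\frac1{n_2}\Bigr)>h_{12}\Bigl(\frac1{n_3}+\frac1{n_4}\Bigr).
$$

The main result allows groups of any composition.

**Theorem 1 (Fryer and Jackson)** *Let $O_1,\dots,O_J$ be disjoint groups of objects with binary attributes. Combining two of them, $O_i$ and $O_j$, raises the total city-block variation by exactly twice*

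$$
\frac{\sum_k\bigl(n_k^{i+}n_k^{j-}-n_k^{i-}n_k^{j+}\bigr)^2}{n_in_j(n_i+n_j)}. \tag{1}
$$

*Hence the mergers that leave the least total variation are precisely those that minimize (1).*

All proofs are in the Appendix.

The count explains the square in (1). The quantity being squared is the number of $(1,0)$ pairs less the number of $(0,1)$ pairs. It enters once through the length of a step, and once more through the net number of steps that hurt.

## 5 The Sorting of Minority Groups

Suppose that all $2^m$ types are present, and fix an attribute $k$. Call the types with $\theta_k=0$ *minority* types and the others *majority* types. Let $u$ and $U$ be the smallest and largest numbers of objects of a minority type, and let $M$ be the smallest number of objects of a majority type. The minority is *strict* if $M>U$. Its external and internal ratios are $r_E=M/U$ and $r_I=U/u$.

**Corollary 1** *Let $m\ge2$, let all types be present, and let the minority be strict. Suppose that*

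$$
r_E(2-r_I)>1\qquad\text{and}\qquad \tfrac78\,2^m-1<n<2^m .
$$

*Then, in every optimal categorization, the objects of each majority type form a category by themselves. In particular, no category mixes majority and minority objects, and some category contains more than one minority type.*

The original statement omits $m\ge2$, which is necessary. When $m=n=1$, any strict minority satisfies the other hypotheses, yet all objects share one category.

## 6 Some Remarks on the Proof

**Comparison with Earlier Arguments**

Fryer and Jackson express variation through pairwise distances (their Lemma 2) and then through attribute counts (their Lemma 3). They finish by clearing denominators and factoring in an inequality among six fractions, a calculation left to the reader.

The route through Ward's criterion is shorter. For one attribute, with group means $p,q$ and pooled mean $r$, it has four steps.

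1. Evaluate the city-block variation and the sum of squared errors of a group, and observe that the first is twice the second.
2. Prove Huygens' identity $\sum_x(x-r)^2=\sum_x(x-p)^2+n_i(p-r)^2$, and apply it to both groups.
3. Express $p-r$ and $q-r$ through $p-q$, and express $p-q$ through the counts.
4. Substitute into $2n_i(p-r)^2+2n_j(q-r)^2$ and combine the fractions.

One can avoid Huygens' identity by starting from the Gini formula $2n_ip(1-p)$, but must then expand and factor $n_ip^2+n_jq^2-(n_i+n_j)r^2$.

The counting proof keeps step 3 and replaces the other three with one linear sum, whose value arrives already factored. The classical argument is itself short, so the saving is a matter of lines. What disappears is the passage to squared error and all of the quadratic algebra.

**The Role of Binary Attributes**

Huygens' identity holds for real-valued data, whereas the count needs values in $\{0,1\}$. Nothing in the theorem is lost by this, since its city-block formula also needs binary values. Pooling the single values $0$ and $1/2$ creates variation $1/2$, while the formula, in the form (2) below, would give $1/4$.

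**Borrowed Ideas**

Distance from a binary value is affine on $[0,1]$. This fact also underlies Fryer and Jackson's Lemma 2, where it serves to evaluate variation. Here it is applied directly to the movement of the means. Reading a $2\times2$ determinant as a difference of pair counts is familiar from measures of association (Kendall, 1938).

The proof of Lemma 1 uses the single-object transfer test from $k$-means clustering (Hartigan, 1975). The proof of Corollary 1 follows Fryer and Jackson's plan of splitting one category and merging two adjacent minority types. Here the split is made along an attribute, before the counting is done.

## 7 Appendix: Proofs

**Proof of Theorem 1:** Fix an attribute $k$. Let $x$ run through its $n_i$ values in $O_i$ and $y$ through its $n_j$ values in $O_j$, with means $p$ and $q$. Put

$$
D=\sum_{x,y}(x-y)=n_k^{i+}n_k^{j-}-n_k^{i-}n_k^{j+},
\qquad
\delta=\frac{p-q}{n_i+n_j}=\frac{D}{n_in_j(n_i+n_j)} .
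$$

The pooled mean $(n_ip+n_jq)/(n_i+n_j)$ equals both $p-n_j\delta$ and $q+n_i\delta$. Lowering a point within $[0,1]$ by an amount $t$, of either sign, adds $(2z-1)t$ to its distance from $z\in\{0,1\}$. So the variation on attribute $k$ rises by

$$
\sum_x(2x-1)\,n_j\delta-\sum_y(2y-1)\,n_i\delta
=2\delta\sum_{x,y}(x-y)=2\delta D .
$$

The other groups are unchanged, and summing over $k$ gives twice (1). ∎

The remaining proofs use two consequences of the theorem. Let $H(a,b)=2/(1/a+1/b)$ be the harmonic mean, which increases in each argument. Since $D=n_in_j(p-q)$, the cost of combining disjoint groups $A$ and $B$ of sizes $a$ and $b$ is

$$
Var(A\cup B)-Var(A)-Var(B)=H(a,b)\,\bigl\|\bar\theta(A)-\bar\theta(B)\bigr\|^2, \tag{2}
$$

where the norm is Euclidean.

To *split* a heterogeneous group will mean to divide it according to the value of an attribute that is not constant on it. This keeps objects of the same type together. The two new means differ by 1 on that attribute, so (2) shows that

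$$
\text{a split into parts of sizes } a,b \text{ lowers variation by at least } H(a,b)>0. \tag{3}
$$

**Proof of Lemma 1:** Suppose that an optimal categorization places objects of type $\tau$ in distinct categories $A$ and $B$, of sizes $a$ and $b$. Set $\alpha=\|\tau-\bar\theta(A)\|^2$ and $\beta=\|\tau-\bar\theta(B)\|^2$, with the labels chosen so that $\alpha\ge\beta$.

If $\alpha=0$, both means equal $\tau$, and by (2) we can combine $A$ and $B$ at no cost. At least $n$ types now occupy at most $n-1$ categories, so some category is heterogeneous. Splitting it lowers the total by (3), contradicting optimality.

If $\alpha>0$, then $a\ge2$. Take $o\in A$ of type $\tau$, and note that

$$
\tau-\bar\theta(A\setminus\{o\})=\frac{a}{a-1}\bigl(\tau-\bar\theta(A)\bigr).
$$

By (2), removing $o$ from $A$ saves $2a\alpha/(a-1)>2\alpha$, while adding it to $B$ costs $2b\beta/(b+1)\le2\alpha$. This also contradicts optimality. ∎

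**Proof of Proposition 1:** Homogeneous groups have zero variation, so (2) gives $Var(O_i\cup O_j)=2h_{ij}/(1/n_i+1/n_j)$. Comparing the pairs $(3,4)$ and $(1,2)$ gives the claim. ∎

**Proof of Corollary 1:** Put $N=2^m$. Dividing the ratio condition by $M$ gives $2/U>1/M+1/u$, which says that $H(M,u)>U$.

Take an optimal categorization. By Lemma 1, each category consists of whole types. Suppose that a majority type shares its category with another type, and split that category. One part has at least $M$ objects and the other at least $u$, so by (3) the split saves more than $U$. By optimality, there must now be $n+1$ categories.

Let $s$ of these consist of a single type. The others contain at least two types each, so $N\ge s+2(n+1-s)$. Therefore

$$
s\ge2(n+1)-N>\tfrac34N,
$$

and fewer than $N/4$ types share a category with another type.

Since $m\ge2$, we can choose an attribute other than $k$. Flipping it matches the $N/2$ minority types into $N/4$ disjoint pairs. In at least one pair, both types have categories to themselves. They differ on one attribute, so by (2) combining them costs at most $H(U,U)=U$. We are back to $n$ categories with a smaller total variation, a contradiction.

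Every majority type therefore has its own category. Since $n<N$, some category contains several types, and these must all be minority types. ∎
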